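# Inverse Linear Quadratic Gaussian Games: Identifiability and Exact Transfer from One Shared Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many equilibria are needed to identify the time-varying costs of a finite-horizon linear quadratic Gaussian game with $N\ge2$ players and at least two stages. The dynamics are known, with invertible state matrices and linearly independent inputs of equal dimension. We observe the feedback equilibrium of the unconstrained game, and the equilibria at several binding levels of one shared mean-square constraint with a common dual value. For every such game, and almost every time-varying constraint and choice of levels, $N$ equilibria in total determine the dual values up to scale and the costs up to scale and non-strategic terms. If the constraint is hidden, $N+1$ equilibria suffice and recover its feasible sets too. Both counts are optimal for every game, and no number of affine constraints on the mean is enough. The identified costs transfer exactly to all convex quadratic expectation constraints and to arbitrarily large changes of actuator gains. When the constraint is known and the policies are observed with error $\epsilon$, every transferred equilibrium has a Nash gap of order $\epsilon^2$, with an instance-dependent constant.

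## I. Introduction

The purpose of learning costs from observed interactions is to predict what the agents will do in a new situation. This is possible only if all costs that explain the data make the same prediction. In this work, we ask which observations have this property in linear quadratic Gaussian (LQG) games.

It has been known since Kalman [4] that one optimal policy is explained by many costs. The sets of costs that explain one Nash equilibrium were characterized for infinite horizons in [5] and for finite horizons in [2]. Ren and Kamgarpour [1] added shared affine constraints and gave an algorithm that selects costs and dual values consistent with one equilibrium. For unconstrained games, they proved that a change of size $\epsilon$ in the dynamics causes a transfer error of order $\epsilon$. They left open the identifiability of costs and dual values, and transfer in constrained games.

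In regularized Markov decision processes, one expert determines the reward up to potential shaping [6], [7]. Experts in different transition laws remove this ambiguity and yield transferable rewards [7], [8], [10]. Constraints appear in this literature as an obstacle, since an active constraint enlarges the set of rewards that explain an expert [9].

For games, the closest result is due to Liu and Lin [11]. They count the rival policies and transition laws needed to identify payoffs in finite-state games, when the rival policies can be chosen freely. In [12], a principal learns a normal-form game up to strategic equivalence through known, player-specific payments. In [13], hidden constraints are conservatively learned from games whose costs are known.

We show that tightening a single shared constraint provides all the variation needed. The dynamics stay fixed, nobody's policy is prescribed, and the dual values are not observed. As in [11], the information comes from changes in the rivals' policies. Here they all move together along one curve, generated by the coupled Riccati equations. The main difficulty is to prove that this curve is rich enough in every game.

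Under Assumption 1 below, our contributions are as follows.

- One unconstrained equilibrium and $N-1$ generic binding levels of a generic mean-square constraint identify costs and dual values, up to one scale and non-strategic terms. One more level suffices when the constraint is hidden (Theorem 1).
- Neither count can be lowered, in any game. The affine constraints of [1] never suffice (Theorem 2).
- The identified costs give exactly the expert's equilibria under every convex quadratic expectation constraint and every matched change of dynamics, which includes all changes of actuator gains. For a known constraint and noisy policies, the Nash gap is quadratic in the error (Theorem 3).

*Notations:* We write $[a]=\{1,\dots,a\}$, $\mathbb S^a$ for the symmetric $a\times a$ matrices, and $\operatorname{im}$ for the column space. A property is *generic* if it holds outside the zero set of a nonzero polynomial. This polynomial may depend on the game.

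## II. Inverse LQG game under a shared constraint

As in [1], the state $x_t\in\mathbb R^n$ and the inputs $u_t^i\in\mathbb R^m$ obey

$$x_{t+1}=\bar A_tx_t+\sum_{i=1}^N\bar B_t^iu_t^i+w_t,\qquad t=0,\dots,T-1. \tag{1}$$

The initial state and the zero-mean noises are independent and Gaussian. To absorb linear cost terms and policy offsets, we put

$$z_t=\begin{bmatrix}x_t\\1\end{bmatrix},\quad A_t=\begin{bmatrix}\bar A_t&0\\0&1\end{bmatrix},\quad B_t^i=\begin{bmatrix}\bar B_t^i\\0\end{bmatrix},\quad B_t=[B_t^1\ \cdots\ B_t^N],\quad M=Nm.$$

A bar always removes the constant coordinate. Player $i$ minimizes

$$\mathcal J^i=\mathbb E\sum_{t=0}^{T-1}\big(z_{t+1}^\top Q^i_{t+1}z_{t+1}+u_t^{i\top}R_t^iu_t^i\big). \tag{2}$$

The symmetric matrices $\theta=\{Q_t^i,R_t^i\}$ are *admissible* if $\bar Q^i_t\succeq0$ and $R_t^i\succ0$. A shared constraint has the form

$$g_C:=\mathbb E\sum_{t=1}^Tz_t^\top C_tz_t\le d,\qquad C_t\in\mathbb S^{n+1},\quad \bar C_t\succeq0. \tag{3}$$

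We call $d$ the *level*. If all $\bar C_t=0$, then (3) is an *affine* constraint on the mean trajectory, as in [1]. If all $\bar C_t\succ0$, then up to a constant it bounds the weighted mean-square distance from a reference trajectory.

**Definition 1.** A policy $u_t^i=-K_t^iz_t$ is an *equilibrium with dual value* $\lambda\ge0$ if $g_C\le d$, $\lambda(g_C-d)=0$, and for all $i$ and $t$,

$$P_T^i=Q_T^i+\lambda C_T,\qquad P_t^i=Q_t^i+\lambda C_t+K_t^{i\top}R_t^iK_t^i+F_t^\top P^i_{t+1}F_t, \tag{4}$$

$$R_t^iK_t^i=B_t^{i\top}P_{t+1}^iF_t. \tag{5}$$

Here $K_t$ stacks the $K_t^i$, and $F_t=A_t-B_tK_t$. With several constraints, each has its own dual value and $\lambda C_t$ becomes a sum.

Equations (4)–(5) describe a feedback Nash equilibrium for the Lagrangians $\mathcal J^i+\lambda g_C$ [14, Ch. 6]. By dynamic programming, $K^i$ minimizes player $i$'s Lagrangian over all causal inputs when the others use $K^{-i}$. Hence $K$ is a generalized Nash equilibrium with a shared dual value, which is the concept used in [1], [3].

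**Assumption 1.** We have $N\ge2$ and $T\ge2$. Every $A_t$ is invertible and every $B_t$ has rank $M$. The expert parameters $\theta$ are admissible, and their unconstrained game has an equilibrium.

We record some consequences. Let $R_t=\operatorname{diag}(R_t^1,\dots,R_t^N)$, and let $L_t$ stack the matrices $(R^i_t)^{-1}B_t^{i\top}P^i_{t+1}$. Then (5) reads $K_t=L_tF_t$, so $(I+B_tL_t)F_t=A_t$. At any solution, $F_t$ and $\Phi_t:=R_t(I+L_tB_t)$ are therefore invertible, and

$$K_tF_t^{-1}=L_t,\qquad \Phi_tK_t=R_tL_tA_t. \tag{6}$$

Thus, for a given $\lambda C$, the solution of (4)–(5) is unique when it exists, and it is a rational function of $\lambda C$. The diagonal blocks $R_t^i+B_t^{i\top}P_{t+1}^iB_t^i$ of $\Phi_t$ are positive definite.

**Example 1.** Two cars move on a line, with $T=2$ and $\bar A_t=\bar B_t=I_2$. Each pays its squared inputs, and car 2 also pays $(x_2^1-x_2^2)^2$. Add the term $a(2x_2^2-x_1^1-x_1^2)$ to the cost of car 1. Under any affine constraints, the feedback of car 2 gives $x_2^2=(x_1^1+x_1^2)/2$ plus a constant and noise. So no equilibrium depends on $a$.

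Now change the actuator gain of car 2 to $\sigma$ and impose no constraint. The true car 1 plays $u_0^1=0$, while the modified cost predicts

$$u_0^1=-\frac a2\,\frac{\sigma^2-1}{\sigma^2+1}.$$

Since $a$ is arbitrary, so is the prediction error. Affine constraints miss $a$ because they do not change the feedback gain of car 2. A mean-square constraint does change it.

**Problem 1.** We are given the dynamics, the unconstrained equilibrium $K^0$, and equilibria $K^1,\dots,K^q$ for one constraint $C$ at levels $d_1,\dots,d_q$. The dual values $\lambda_1,\dots,\lambda_q$ are positive and unknown, and $\lambda_0=0$. Determine all triples $(\theta',C',\lambda')$ that *explain the data*. This means that $\theta'$ is admissible, $\lambda'\geq0$, $\lambda'_0=0$, and each $K^e$ solves (4)–(5) with $\theta'$ and $\lambda'_eC'$.

### A. Identifiability of the cost parameters and the dual values

Some cost terms affect no decision. They are the LQG form of potential shaping [6]. For a sequence $X=(X_1,\dots,X_T)$ in $\mathbb S^{n+1}$, define

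$$S_T(X)=X_T,\qquad S_t(X)=X_t+A_t^\top S_{t+1}(X)A_t .$$

**Definition 2.** The sequence $X$ is *neutral for player $i$* if $S_{t+1}(X)B_t=0$ for $t\in[T-1]$ and $S_1(X)B_0^i=0$. The parameters $\theta'$ are *equivalent* to $\theta$ with scale $\rho>0$ if $R'=\rho R$ and, for each $i$, the sequence $Q'^i-\rho Q^i$ is neutral for player $i$.

For a neutral sequence, telescoping gives

$$\mathbb E\sum_{t=1}^Tz_t^\top X_tz_t=\mathbb E\,z_1^\top S_1z_1+\sum_{t=1}^{T-1}\mathbb E\,w_t^\top\bar S_{t+1}w_t. \tag{7}$$

The right-hand side does not depend on the policy of player $i$, whatever the other players do.

The core of our argument concerns two consecutive stages. Write $F_t(\lambda)$ and $P^i_t(\lambda)$ for the expert's solution of (4)–(5).

**Proposition 1.** *Let Assumption 1 hold, and fix $i\in[N]$ and $t\in[T-1]$. For $Y\in\mathbb S^m$ and $S\in\mathbb S^{n+1}$ with $SB_t^i=0$, define*

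$$f(\lambda)=B_{t-1}^{i\top}F_t(\lambda)^\top SF_t(\lambda)-Y(R_{t-1}^i)^{-1}B_{t-1}^{i\top}P_t^i(\lambda).$$

*(i) For generic $(C,\lambda_1,\dots,\lambda_{N-1})$, every such pair with $f(\lambda_e)=f(0)$ for all $e$ satisfies $Y=0$ and $SB_t=0$.*

*(ii) For generic $(C,\lambda_1,\dots,\lambda_N)$, the same holds for every pair such that $(f(\lambda_e)-f(0))/\lambda_e$ is independent of $e\in[N]$.*

*Proof sketch.* Both claims are rank conditions, so one good constraint is enough. Sending $\lambda_N$ to infinity reduces (ii) to (i). Sending the other dual values to zero turns (i) into a condition on $N-1$ derivatives of $f$. These derivatives generate a block Krylov space which, together with player $i$'s inputs, spans all input directions. The complete proof is in Appendices A and B.

**Theorem 1.** *Let Assumption 1 hold. For generic $(C,\lambda_1,\dots,\lambda_q)$, the following statements are true.*

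*(i) Known constraint, $q=N-1$. If $(\theta',C,\lambda')$ explains the data, then $\theta'$ is equivalent to $\theta$ with some scale $\rho$, and $\lambda'=\rho\lambda$.*

*(ii) Hidden constraint, $q=N$. If $(\theta',C',\lambda')$ explains the data, then $\theta'$ is equivalent to $\theta$ with some scale $\rho$. Moreover, $\lambda'=\tau\lambda$ for some $\tau>0$, and $\tau C'-\rho C$ is neutral for every player.*

*The set of $(C,d_1,\dots,d_q)$ admitting equilibria with positive dual values has nonempty interior. At almost every point of this set, the conclusions hold for all such equilibria.*

In case (ii), identity (7) shows that $\tau g_{C'}-\rho g_C$ is the same for all policies. Each constraint is active at its observed equilibrium, so its feasible set is recovered exactly.

*Proof.* **Step 1: the last stage.** In this step we drop the index $T-1$. By (6),

$$K^e(F^e)^{-1}-K^0(F^0)^{-1}=\lambda_eR^{-1}B^\top C_T. \tag{8}$$

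By (5) for the primed parameters, $R'$ times the left-hand side equals $\lambda_e'B^\top C'_T$. Hence

$$\lambda_e'B^\top C_T'=\lambda_eR'R^{-1}B^\top C_T. \tag{9}$$

Generically $B^\top C_T$ has full row rank. In case (i), this gives $R'=(\lambda'_e/\lambda_e)R$ for every $e\geq1$. So $R'=\rho R$ and $\lambda'=\rho\lambda$.

In case (ii), the right-hand side of (9) is nonzero for $e\ge1$, so $\lambda'=\tau\lambda$ with $\tau>0$. Multiplying (9) by $B$ shows that $R'R^{-1}B^\top C_TB$ is symmetric. Equivalently, the symmetric block-diagonal matrix $U=R^{-1/2}R'R^{-1/2}$ commutes with $V=R^{-1/2}B^\top C_TBR^{-1/2}$.

For generic $V$, this forces $U$ to be scalar. Since that is a rank condition and $V$ ranges over $\mathbb S^M$, it suffices to check it for the adjacency matrix of a path. This $V$ has simple eigenvalues, so $U$ is a polynomial in $V$ of some degree $k<M$. If $k\ge1$, every entry on the $k$th superdiagonal of $U$ is nonzero. The one in row $\min(m,M-k)$ lies outside the diagonal blocks, which is impossible. Hence $R'=\rho R$ in this case too.

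**Step 2: backward induction.** Put $\delta Q=Q'-\rho Q$, and define $\delta R$ and $\delta P^{i,e}$ in the same way. Put $\delta C=0$ in case (i) and $\delta C=\tau C'-\rho C$ in case (ii). For a fixed policy, (4)–(5) are linear in the parameters. So each $K^e$ satisfies them with $(\delta Q,\delta R,\lambda_e\delta C,\delta P^{i,e})$.

Let $S^i_t=S_t(\delta Q^i)$ and $S_t^c=S_t(\delta C)$. We prove, for $t=T-1,\dots,0$, that

$$\delta R_t^i=0,\qquad\delta P_{t+1}^{i,e}=S^i_{t+1}+\lambda_eS^c_{t+1}\qquad\text{for all }i,e. \tag{10}$$

Step 1 gives this for $t=T-1$. Whenever (10) holds, (5) and the invertibility of $F_t^e$ give $\delta P_{t+1}^{i,e}B_t^i=0$. Taking $e=0,1$ and all $i$ yields

$$S_{t+1}^iB_t^i=0,\qquad S^c_{t+1}B_t=0. \tag{11}$$

Suppose that (10) holds for some $t\ge1$. By (4) and (11),

$$\delta P_t^{i,e}=\delta Q_t^i+\lambda_eS_t^c+F_t^{e\top}S^i_{t+1}F_t^e. \tag{12}$$

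Equations (5) and (6) at stage $t-1$ give

$$B_{t-1}^{i\top}\delta P_t^{i,e}=\delta R^i_{t-1}(R^i_{t-1})^{-1}B_{t-1}^{i\top}P_t^i(\lambda_e).$$

Take $S=S^i_{t+1}$ and $Y=\delta R^i_{t-1}$ in Proposition 1. The last two displays say that

$$f(\lambda_e)=-B_{t-1}^{i\top}(\delta Q_t^i+\lambda_eS_t^c),\qquad e=0,\dots,q.$$

This is constant in case (i) and affine in $\lambda_e$ in case (ii). Proposition 1 gives $\delta R_{t-1}^i=0$ and $S^i_{t+1}B_t=0$. We may then replace $F_t^e$ by $A_t$ in (12), which proves (10) at $t-1$.

We have shown $S^i_{t+1}B_t=0$ for all $t\ge1$. Together with (11), this gives the neutrality claims. Only finitely many generic conditions were used.

**Step 3: from dual values to levels.** Let $g(C,\lambda)$ be the value of $g_C$ at the solution of (4)–(5). It is rational, and smooth on the open set where all $\Phi_t$ are invertible. A positive dual value forces $d_e=g(C,\lambda_e)$. The smooth map $(C,\lambda_1,\dots,\lambda_q)\mapsto(C,d_1,\dots,d_q)$ sends the non-generic set, which is null, to a null set.

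This map is a local diffeomorphism on a dense open set, provided that $\partial g/\partial\lambda\not\equiv0$. To check this, take an affine constraint supported at $t=1$. Then $v=B_0^\top C_1F_0z_0$ is a deterministic vector that we can choose freely. Differentiating (6) at $\lambda=0$ gives $\partial g/\partial\lambda=-2v^\top\Phi_0^{-1}v$. This is negative when $v$ is a column of $\Phi_0$. ∎

### B. Optimality of the number of equilibria

**Theorem 2.** *Let Assumption 1 hold, and let all dual values be revealed. In each case below, there are admissible parameters $\theta'$, arbitrarily close to $\theta$ and not equivalent to it, that reproduce the observed equilibria.*

*(i) At most $N-1$ equilibria are observed, each under any finite family of known constraints (3).*

*(ii) Any number of equilibria are observed, each under a finite family of known affine constraints.*

*(iii) At most $N$ equilibria are observed, under one hidden constraint at hidden levels. Here $\theta'$ may come with a different constraint and different levels.*

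The ambiguity is not harmless. By Theorem 1(i), such a $\theta'$ fails to reproduce at least one equilibrium in a generic family of $N$.

*Proof.* Add $2l_t^\top x_t$, $t\in[T]$, to the cost of player $i$. This preserves admissibility. Since $R$ is unchanged, the result is equivalent to $\theta$ exactly when the added sequence is neutral. With $s_T=l_T$ and $s_t=l_t+\bar A_t^\top s_{t+1}$, neutrality means

$$\bar B_0^{i\top}s_1=0,\qquad \bar B_t^\top s_{t+1}=0\quad(t\in[T-1]).$$

The map $l\mapsto s$ is bijective, so the neutral $l$ form a subspace of codimension $m+(T-1)M$.

An observed policy still satisfies (4)–(5) exactly when

$$\bar B_t^{i\top}\zeta_{t+1}=0\ \text{ for all }t,\qquad \zeta_T=l_T,\quad\zeta_t=l_t+\bar F_t^\top\zeta_{t+1}. \tag{13}$$

The $m$ equations at $t=T-1$ are the same for all policies. So $N-1$ equilibria impose at most $m+(T-1)(N-1)m$ equations. This is less than $m+(T-1)M$, so there is a non-neutral solution, which we may scale down. This proves (i).

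Affine constraints do not enter the recursion for $\bar P_t^i$ and $\bar F_t$. All equilibria therefore impose the same $Tm$ equations (13), which proves (ii).

For (iii), we may assume that some $\lambda_e>0$, since otherwise (i) applies. Perturb every player by some $l^i$ and the linear part of the constraint by $c$. Reset the levels to the new constraint values at the observed policies. We need (13) for $l=l^i+\lambda_ec$, for all $i$ and $e$. At the last stage $2M$ equations suffice, so the solutions have codimension at most $2M+(T-1)NM$.

Consider a solution in which every $l^i$ is neutral. Each $l^i$ then satisfies (13) by itself, with $\zeta=s$. So $c$ satisfies (13) for all players at an equilibrium with $\lambda_e>0$, which imposes $TM$ independent equations. Such solutions have codimension at least

$$N\big(m+(T-1)M\big)+TM=2M+(T-1)(N+1)M.$$

Hence some solution has a non-neutral $l^i$. ∎

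### C. Computation of the cost parameters and the dual values

We use the residual formulation of [2], [5]. Let $r$ stack the residuals of (5) over all players, stages and observed equilibria, with $P$ defined by (4).

For a known constraint, $r$ is linear in $(\theta',\lambda')$. Normalize the expert so that $\operatorname{tr}R_0^1=1$. Let $\mathcal C$ be a compact convex set that contains $(\theta,\lambda)$ and consists of admissible, equally normalized $\theta'$ paired with $\lambda'\ge0$. We solve the convex program

$$\min_{(\theta',\lambda')\in\mathcal C}\ \|r(\theta',\lambda';K^0,\dots,K^{N-1})\|^2. \tag{14}$$

With exact generic data, every minimizer has $\theta'$ equivalent to $\theta$ and $\lambda'=\lambda$.

For a hidden constraint, the ratios $\lambda_e/\lambda_1$ can be read from (8). After fixing $\lambda'_1=1$, the residual is linear in $(\theta',C')$, so this problem is convex as well.

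## III. Transferability of the identified cost parameters

**Definition 3.** The set $\mathcal P$ of *matched dynamics* consists of all systems $(A',B')$ of the form (1) such that

$$\operatorname{im}(A_t'-A_t)+\operatorname{im}B'_t\subseteq\operatorname{im}B_t\quad(t\in[T-1]),\qquad \operatorname{im}B_0'^{\,i}\subseteq\operatorname{im}B_0^i\quad(i\in[N]).$$

The Gaussian initial state and the noise covariances are arbitrary.

The set $\mathcal P$ is unbounded. It contains every change of actuator gains $B_t^i\mapsto B_t^iG_t^i$.

The obstacle to constrained transfer noted in [1] is that the dual values of the new game need not be unique or stable. We therefore compare whole equilibrium sets. With noisy data, we bound the gain from a feasible unilateral deviation, in the spirit of the suboptimality criterion of [10]. Neither statement requires uniqueness.

**Theorem 3.** *Let Assumption 1 hold. Consider any dynamics in $\mathcal P$ and any finite family of constraints (3).*

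*(i) If $\theta'$ is admissible and equivalent to $\theta$ with scale $\rho$, then the two games have the same equilibria, with dual values differing by the factor $\rho$.*

*(ii) In the setting of Theorem 1(i), let $\hat\theta$ solve (14) with policies observed up to error $\epsilon\le1$. Every equilibrium $K$ for $\hat\theta$ is feasible, and no feasible deviation lowers the true cost of player $i$ by more than*

$$\kappa^2\epsilon^2\,\frac{\eta_i^2}{\mu_i}\ \mathbb E\sum_{t=0}^{T-1}\big(\|z_{t+1}\|^2+\|u_t^i\|^2\big).$$

*The expectation is taken under $K$. Here $\mu_i=\min_t\lambda_{\min}(R_t^i)$, and $\eta_i$ is the norm of the linear part of $u^i\mapsto(z_1,\dots,z_T,u^i)$ when the others use $K^{-i}$. The constant $\kappa$ depends only on the identification problem, and not on the new dynamics or constraints.*

*Proof.* (i) Fix a policy and let $S_t^i=S_t(Q'^i-\rho Q^i)$. For matched dynamics, $S^i_{t+1}F_t=S^i_{t+1}A_t$ for $t\ge1$. With dual values $\lambda$ and $\rho\lambda$, recursion (4) therefore gives $P_t'^i=\rho P_t^i+S_t^i$. Since $S^i_{t+1}B_t'^{\,i}=0$ for all $t$, equation (5) for $\theta'$ is $\rho$ times equation (5) for $\theta$. Feasibility and complementarity are unchanged.

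(ii) On bounded sets, $r$ is Lipschitz in the policies, uniformly over $\mathcal C$. The expert has residual $O(\epsilon)$ on the noisy data, hence so does the minimizer. The minimizer then has residual $O(\epsilon)$ on the exact data, so it lies within $O(\epsilon)$ of the kernel of the exact linear map.

The proof of Theorem 1(i) used admissibility of $\theta'$ only to obtain $\rho>0$. Each kernel element is thus $\rho(\theta,\lambda)$, with $\rho\in\mathbb R$, plus neutral terms. The normalization gives $\rho=1+O(\epsilon)$. Consequently $\hat\theta$ equals $\theta$ plus neutral terms plus matrices of norm at most $\kappa\epsilon$.

Fix $K^{-i}$ and regard $u^i$ as an element of the Hilbert space of causal square-integrable inputs. Let $y=(z_1,\dots,z_T,u^i)$. Let $\mathcal L$ and $\hat{\mathcal L}$ be the Lagrangians of player $i$ for $\theta$ and $\hat\theta$, both at the dual values of $K$. Identity (7) remains valid for matched dynamics, so

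$$\hat{\mathcal L}=\mathcal L+\mathbb E\,y^\top\Delta y+\text{const},\qquad\|\Delta\|\le\kappa\epsilon.$$

The equilibrium input minimizes $\hat{\mathcal L}$. At this input, therefore, $\|\nabla\mathcal L\|\le2\kappa\epsilon\,\eta_i(\mathbb E\|y\|^2)^{1/2}$. The quadratic part of $\mathcal L$ is at least $\mu_i\|\cdot\|^2$, so no deviation lowers $\mathcal L$ by more than $\|\nabla\mathcal L\|^2/(4\mu_i)$. By complementarity, a feasible deviation lowers $\mathcal J^i$ by at most as much as it lowers $\mathcal L$. ∎

## IV. Case studies

We apply the theorems analytically to two models from [1].

### A. Cost identification in a three-player game

The numerical example of [1] has $N=n=3$, $m=1$, $T=20$ and $\bar A_t=\bar B_t=I_3$, and it satisfies Assumption 1. When $n=M$, a neutral sequence contributes only constants for $t\ge2$. Three equilibria as in Theorem 1(i) thus determine, up to one factor, all input weights and all quadratic and linear state weights for $t\ge2$. No diagonal structure needs to be known. Two equilibria do not suffice, and neither does any number of affine collision constraints.

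### B. Transfer between surfaces

In the robot experiment of [1], a new surface rescales the columns of $B_t^i$ and leaves $A_t$ unchanged. The linear models of all surfaces therefore lie in $\mathcal P$. Within these models, costs equivalent to the expert's have zero transfer error, however large the change in wheel gains. Example 1 shows that costs fitted to one equilibrium can fail arbitrarily badly under such a change.

## V. Conclusion

Under Assumption 1, exactly $N$ equilibria are needed to identify an $N$-player LQG game up to equivalence. The unconstrained game and one generic shared constraint supply them, and hiding the constraint costs exactly one more equilibrium. The resulting costs transfer without error to constrained games with matched dynamics. Our genericity is over time-varying constraints, and we have not shown that a time-invariant one suffices. We also give no uniform bound on $\kappa$. Choosing the constraint and its levels to make $\kappa$ small is a natural design problem.

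## Appendix A. Two lemmas on symmetric matrices

Let $I_M=[E_1\ \cdots\ E_N]$ be split into blocks of $m$ columns. Let $\Phi\in\mathbb R^{M\times M}$ be invertible, with symmetric positive definite diagonal blocks. Fix $i$, and put $E=E_i$ and $\Gamma=E^\top\Phi E$. Let $\beta\in\mathbb R^{M\times m}$ have rank $m$. For $H\in\mathbb S^M$, put $\Theta=\Phi^{-1}H$.

**Lemma 1.** *Let $k\in[N-1]$, and let $\mathcal X\subseteq\mathbb R^M$ be a subspace of dimension at most $M-km$. For generic $H$, the columns of $\Theta\beta,\dots,\Theta^k\beta$ are linearly independent modulo $\mathcal X$.*

*Proof.* It suffices to find one such $H$. Let $v_1,\dots,v_m$ be the columns of $\beta$, and put $v_{m+p}=\Theta v_p$. We show by induction on $p\le km$ that some $H\succ0$ makes $v_{m+1},\dots,v_{m+p}$ independent both modulo $\mathcal X$ and modulo $\operatorname{im}\beta$. The case $p=0$ is empty.

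Suppose that $H$ works for $p-1$, and let $\mathcal D=\operatorname{span}(v_1,\dots,v_{p-1})$. The vectors $v_1,\dots,v_{m+p-1}$ are independent, so $v_p\notin\mathcal D$. Since $H\succ0$, we have $H\mathcal D+\mathcal D^\perp=\mathbb R^M$, and hence

$$\Theta\mathcal D+\Phi^{-1}\mathcal D^\perp=\mathbb R^M.$$

The subspaces $\mathcal Y_1=\mathcal X+\Theta\mathcal D$ and $\mathcal Y_2=\operatorname{im}\beta+\Theta\mathcal D$ have dimension less than $M$, so neither contains $\Phi^{-1}\mathcal D^\perp$. We can thus choose $a\in\mathcal D^\perp$ with $a^\top v_p\ne0$ and $\Phi^{-1}a\notin\mathcal Y_1\cup\mathcal Y_2$.

Replace $H$ by $H+s\,aa^\top$ with $s>0$. This leaves $v_1,\dots,v_{m+p-1}$ unchanged and adds $s(a^\top v_p)\Phi^{-1}a$ to $v_{m+p}$. For all but at most two values of $s$, the new $v_{m+p}$ lies outside $\mathcal Y_1\cup\mathcal Y_2$. ∎

**Lemma 2.** *If $N\ge3$, then $\Xi(H)=E^\top HEE^\top\Theta\beta-\Gamma E^\top\Theta^2\beta$ is invertible for generic $H$.*

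*Proof.* Put $\Pi=I-EE^\top$ and

$$\mathcal X_1=\operatorname{im}[\beta\ \ E],\qquad\mathcal X_2=\ker E^\top,\qquad\mathcal X_3=\ker(\Phi^\top\Pi+\Pi\Phi).$$

Each has dimension at most $M-m$. For $\mathcal X_1$ this uses $N\ge3$. For $\mathcal X_3$ it holds because the matrix has the diagonal block $2E_j^\top\Phi E_j\succ0$ for $j\ne i$. By Lemma 1, we can choose $H$ at which $\Xi$ has maximal rank and $\Theta\beta y\notin\mathcal X_1\cup\mathcal X_2\cup\mathcal X_3$ for all $y\ne0$.

Suppose that $\Xi y=0$ and $\xi^\top\Xi=0$ for nonzero $y$ and $\xi$. At a point of maximal rank, every derivative of $\Xi$ maps $\ker\Xi$ into $\operatorname{im}\Xi$. So the derivative of $\xi^\top\Xi y$ in each direction $aa^\top$ vanishes. Define

$$h=\beta y,\quad v=\Theta h,\quad p=E\xi,\quad p'=EE^\top v,$$

$$\gamma=\Phi^{-\top}E\Gamma\xi,\qquad\omega=\Phi^{-\top}(EE^\top Hp-H\gamma).$$

The first five vectors are nonzero. The vanishing of the derivative reads

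$$(a^\top p)(a^\top p')-(a^\top\gamma)(a^\top v)+(a^\top\omega)(a^\top h)=0\qquad\text{for all }a. \tag{15}$$

On $h^\perp$, the first two products are equal. If they were nonzero polynomials there, unique factorization would give $v\in\operatorname{span}(p,p',h)\subseteq\mathcal X_1$, which is excluded. So both vanish on $h^\perp$. It follows that $\gamma$ is parallel to $h$, and that $p$ or $p'$ is parallel to $h$. In particular $\gamma\in\operatorname{im}E$. Since $E^\top\Phi^\top\gamma=\Gamma\xi$, this gives $\gamma=p$.

Rescale $y$ so that $h=\gamma=p$. Then (15) gives $\omega=v-p'=\Pi v$. The definition of $\omega$ gives $\omega=-\Phi^{-\top}\Pi Hh=-\Phi^{-\top}\Pi\Phi v$. Hence $v\in\mathcal X_3$, a contradiction. ∎

## Appendix B. Proof of Proposition 1

### A. Reduction to derivatives

Each part of the proposition concerns a linear system in $(S,Y)$ whose coefficients are rational in $(C,\lambda)$. Its solution space always contains $\mathcal U_0=\{(S,0):SB_t=0\}$. Equality with $\mathcal U_0$ means that some minor of a fixed size is nonzero. So equality holds generically if it holds at one real parameter value where the coefficients are defined. This value need not have $\bar C_t\succeq0$. Also, if a sequence of such systems converges to a system with solution space $\mathcal U_0$, then equality holds eventually along the sequence.

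Let $F,\Phi,K$ be the stage-$t$ matrices of the unconstrained equilibrium. Write $B=B_t$, $B^j=BE_j$, $P=P^i_{t+1}(0)$, and

$$b=FB_{t-1}^i,\qquad D=Y(R^i_{t-1})^{-1}.$$

The matrix $b$ has rank $m\le M$. We can therefore choose a complement of $\operatorname{im}B$ that meets $\operatorname{im}b$ only at zero. Let $\pi\in\mathbb R^{M\times(n+1)}$ have this complement as its kernel and satisfy $\pi B=I$. Then $\beta=\pi b$ has rank $m$, and the notation of Appendix A applies.

Take $C_{t+1}=\pi^\top H\pi$ with $H\in\mathbb S^M$ invertible, and let all other $C_s$ vanish. The gains after stage $t$ are unaffected. By (6), $(\Phi+\lambda H)(K_t(\lambda)-K)=\lambda H\pi F$. With $\Psi=\lambda(I+\lambda\Theta)^{-1}\Theta$, we obtain

$$K_t(\lambda)=K+\Psi\pi F,\qquad F_t(\lambda)=JF,\qquad J=I-B\Psi\pi=(I+\lambda B\Theta\pi)^{-1}.$$

Put $Z=K_t^i(\lambda)F^{-1}=Z(0)+E^\top\Psi\pi$. Equations (4)–(5) give $P_t^i(\lambda)=Q_t^i+F^\top GF$, where

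$$G=Z^\top R_t^iZ+J^\top(P+\lambda C_{t+1})J,\qquad R_t^iZ=B^{i\top}(P+\lambda C_{t+1})J. \tag{16}$$

Thus $f(\lambda)-f(0)=(\varphi(\lambda)-\varphi(0))F$, with

$$\varphi(\lambda)=b^\top J^\top SJ-Db^\top G.$$

We will find an invertible $H$ such that, for all $(S,Y)$ with $SB^i=0$,

$$\varphi(\lambda)=\varphi(0)+O(\lambda^N)\ \text{ as }\lambda\to0\quad\Longrightarrow\quad Y=0\ \text{ and }\ SB=0. \tag{17}$$

This proves (i). Indeed, for $\lambda_e=eh$, the equations in (i) say that the divided differences $f[0,h,\dots,kh]$ vanish for $k\in[N-1]$. As $h\to0$, these converge to the Taylor coefficients of $f$.

It also proves (ii). Fix $\lambda_1,\dots,\lambda_{N-1}$ for which (i) holds, and write the equations of (ii) as

$$f(\lambda_e)-f(0)=\frac{\lambda_e}{\lambda_N}\big(f(\lambda_N)-f(0)\big),\qquad e\in[N-1].$$

As $\lambda\to\infty$, we have $\Psi\to I$ and $\pi J=(I+\lambda\Theta)^{-1}\pi=O(1/\lambda)$. So $J$, $Z$ and $G$ stay bounded, and the system converges to that of (i) as $\lambda_N\to\infty$.

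### B. Proof of (17) for $N\ge3$

By Lemmas 1 and 2, choose $H$ such that $H$, $\Xi(H)$ and

$$\mathcal K=[E\ \ \Theta\beta\ \cdots\ \Theta^{N-1}\beta]$$

are all invertible.

*(Showing $Y=0$.)* Multiply the hypothesis of (17) on the right by $J^{-1}B^i$, which is affine in $\lambda$. The term containing $S$ in $\varphi(\lambda)$ disappears, because $SB^i=0$. By (16),

$$GJ^{-1}B^i=Z^\top\big(B^{i\top}(P+\lambda C_{t+1})B^i+R_t^i\big)=Z^\top(\Gamma+\lambda E^\top HE).$$

Hence $D(Zb)^\top(\Gamma+\lambda E^\top HE)$ has no $\lambda^2$ term. Since

$$Zb=Z(0)b+\lambda E^\top\Theta\beta-\lambda^2E^\top\Theta^2\beta+O(\lambda^3),$$

the coefficient of $\lambda^2$ is $D\,\Xi^\top$. So $D=0$, and $Y=0$.

*(Showing $SB=0$.)* The hypothesis now gives

$$(Jb)^\top S=b^\top S(I+\lambda B\Theta\pi)+O(\lambda^N),\qquad Jb=b+\sum_{k\ge1}(-\lambda)^kB\Theta^k\beta.$$

Put $W=b^\top SB$. Comparing coefficients,

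$$-(B\Theta\beta)^\top S=W\Theta\pi,\qquad SB\Theta^k\beta=0\quad(2\le k\le N-1). \tag{18}$$

The second relation gives $W\Theta^k\beta=0$ for $2\le k\le N-1$. Multiply the first relation on the right by $BE$ and by $B\Theta^{N-1}\beta$, both of which $S$ annihilates. This gives $W\Theta E=0$ and $W\Theta^N\beta=0$.

Altogether $W\Theta\mathcal K=0$, so $W=0$. The first relation in (18) now gives $SB\Theta\beta=0$. Hence $SB\mathcal K=0$, and $SB=0$.

### C. Proof of (17) for $N=2$

Let $j$ be the other player, and put

$$\tilde E=\Phi^{-\top}E_j,\qquad\Lambda=E_j^\top\Theta\pi=\tilde E^\top H\pi,\qquad\Sigma=B^{j\top}S.$$

Differentiating (16) at zero and using $R_t^iZ(0)=B^{i\top}P$ gives

$$\dot G=\pi^\top H\pi-\Lambda^\top B^{j\top}P-PB^j\Lambda.$$

The hypothesis of (17) is

$$b^\top(\Lambda^\top\Sigma+\Sigma^\top\Lambda)+Db^\top\dot G=0. \tag{19}$$

*(A reflection that removes $S$.)* Suppose that $\Lambda B^i$ is invertible, so that $\mathbb R^{n+1}=\operatorname{im}B^i\oplus\ker\Lambda$. Let $\Omega$ act as $-1$ on the first summand and as $+1$ on the second. For any symmetric $X$, any $p\in\operatorname{im}B^i$ and any $v\in\ker\Lambda$,

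$$(p+v)^\top X\Omega(p+v)=v^\top Xv-p^\top Xp. \tag{20}$$

This is zero for $X=\Lambda^\top\Sigma+\Sigma^\top\Lambda$, since $\Lambda v=0$ and $\Sigma p=0$. Multiplying (19) on the right by $\Omega b$ therefore shows that

$$DV\text{ is skew-symmetric},\qquad V:=b^\top\dot G\,\Omega b. \tag{21}$$

*(Choice of $H$.)* The matrix $[E\ \ \tilde E]$ is invertible. Indeed, $E\xi=\tilde E\chi$ implies $\Gamma\xi=E^\top E_j\chi=0$. For $s>0$, define an invertible $H$ by

$$[E\ \ \tilde E]^\top H\,[E\ \ \tilde E]=\begin{bmatrix}-sI&I\\ I&-\frac1{2s}I\end{bmatrix}.$$

Then $\Lambda B^i=I$. For $y\neq0$, write $by=B^i\xi+v$ with $\Lambda v=0$. The condition $\tilde E^\top H\pi v=0$ means that $\pi v=(\frac1{2s}E+\tilde E)\chi$ for some $\chi$. We have $(\xi,\chi)\ne0$, because $\pi by=\beta y\ne0$. By (20),

$$y^\top Vy=\frac{\|\chi\|^2}{4s}+s\|\xi\|^2+2\xi^\top B^{i\top}PB^j\xi.$$

For large $s$, we thus have $V+V^\top\succ0$. This property, and the invertibility of $H$ and $\Lambda B^i$, survive small changes of $H$. By Lemma 1, we may therefore also assume that $[E\ \ \Theta\beta]$ is invertible. Equivalently, $\Lambda b=E_j^\top\Theta\beta$ is invertible.

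*(Showing $Y=0$ and $SB=0$.)* Since $R^i_{t-1}\succ0$ and $V+V^\top\succ0$, all eigenvalues of $U=(R^i_{t-1})^{-1}V$ have positive real part. Statement (21) is the Lyapunov equation $YU+U^\top Y=0$, so $Y=0$.

Equation (19) becomes $(\Lambda b)^\top\Sigma+(\Sigma b)^\top\Lambda=0$. Multiplying on the right by $B^i$ gives $\Sigma b=0$, and then $\Sigma=0$. Hence $SB=0$. This proves (17), and with it Proposition 1. ∎
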